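# On the almost sure strong metric subregularity in infinite-dimensional mathematical programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Karush-Kuhn-Tucker (KKT) system of a mathematical programming problem in Banach spaces. The constraints are given by arbitrary closed convex sets, so there may be infinitely many inequalities. The cost is perturbed by a linear functional and the constraint by a shift, drawn independently from nondegenerate Gaussian measures on separable spaces. We assume that, on bounded sets, the negative curvature of the Lagrangian is dominated by the covariance of the cost perturbation. Then, almost surely, bounded sets contain finitely many KKT points, multipliers are unique, and the optimality mapping is strongly metrically subregular at every KKT point, in norms determined by the Gaussian measures. No constraint qualification, second-order sufficient condition or Fredholm property is assumed. For smooth problems in Hilbert space that satisfy Fredholm-type conditions, the estimate holds in the original norms. The main tool is a Sard theorem for hypomonotone set-valued mappings in infinite dimensions.

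**Keywords:** mathematical programming, Karush-Kuhn-Tucker conditions, metric subregularity, Sard theorem, monotone operators, Gaussian measures

## 1. Introduction

Let $X$ be the dual of a separable Banach space $X_*$, let $Y$ be a separable Banach space, and let $C\subset X$ and $K\subset Y$ be closed convex sets. Suppose that $f:C\to\mathbb R$ and $G:C\to Y$ have bounded linear derivatives $f'(x)$ and $G'(x)$. One-sided derivatives along segments of $C$ suffice. For parameters $\zeta\in X_*$ and $\eta\in Y$ consider the problem

$$\min\ f(x)-\langle\zeta,x\rangle \tag{1}$$
$$\text{subject to}\quad x\in C,\quad G(x)+\eta\in K. \tag{2}$$

With the Lagrangian $L(x,y)=f(x)+\langle G(x),y\rangle$, $y\in Y^*$, the KKT system is

$$\zeta-L_x(x,y)\in N_C(x), \tag{3}$$
$$y\in N_K(G(x)+\eta), \tag{4}$$

where $N_C$ and $N_K$ are the normal cones, empty at points outside the respective sets. Put $Z=X_*\times Y$, so that $Z^*=X\times Y^*$. The *optimality mapping* $F:Z^*\rightrightarrows Z$ assigns to $s=(x,y)$ the set of all $z=(\zeta,\eta)$ for which (3)–(4) hold.

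**Definition 1.** Let $\|\cdot\|'$ be a norm on $Z^*$, and let $\|\cdot\|''$ be a norm on $Z$ that may take the value $+\infty$. The mapping $F$ is *strongly metrically subregular* (SMSr) in these norms at $\hat s$ for $\hat z\in F(\hat s)$ if there are a number $\kappa$ and neighborhoods $U$ of $\hat s$ and $V$ of $\hat z$, in the original topologies, such that
$$\|s-\hat s\|'\le\kappa\|z-\hat z\|''\quad\text{whenever } s\in U,\ z\in F(s)\cap V.$$

Osmolovskii and Veliov (2021a) proved SMSr in the original norms for twice Fréchet differentiable problems with finitely many inequalities. They assumed the strict Mangasarian-Fromovitz condition and a second-order sufficient condition, extending a finite-dimensional result of Dontchev and Rockafellar (1998). Versions with two norms and applications to optimal control are given in Osmolovskii and Veliov (2021b) and surveyed in Jork, Osmolovskii and Veliov (2024). Kanzow and Steck (2018) treat general convex constraints under a strict Robinson condition and a second-order condition.

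Such hypotheses concern the unknown solution. When there are infinitely many inequalities, they are hard to verify and may fail. This raises the question of whether SMSr is nevertheless the typical situation.

In finite dimensions it is. Spingarn and Rockafellar (1979) showed this for smooth nonlinear programs, and Drusvyatskiy, Ioffe and Lewis (2016) for semialgebraic problems. For general convex constraints one can use the differentiability theory of monotone mappings (Mignot, 1976; Alberti and Ambrosio, 1999).

In infinite dimensions, the theorem of Smale (1965) requires a smooth Fredholm mapping. The Sard theorems on Wiener space of Getzler (1986) and Üstünel and Zakai (1997) concern shifts that are continuously differentiable along the Cameron-Martin space. The mapping $F$ has neither structure. For monotone mappings, single-valuedness outside an exceptional set is known (Aronszajn, 1976). For affine control problems, Domínguez Corella and Wachsmuth (2023) proved that a generic linear perturbation has a strict bang-bang minimizer. These last two results give no Lipschitz estimate.

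We prove that, under a one-sided bound on the curvature of $L$ (Assumption 2), $F$ is SMSr at **all** KKT points for Gaussian almost every $(\zeta,\eta)$. This is Theorem 1. It follows from Theorem 2, a Sard theorem for hypomonotone mappings that requires neither smoothness nor a Fredholm property. As far as we know, both results are new even for linear programs in Banach spaces.

The estimate is in norms associated with the Gaussian measure. Theorem 3 recovers the original norms under Fredholm-type conditions, and Theorem 4 gives quadratic growth at local minimizers. We also treat optimal control problems with both control and state constraints, and give examples showing the limits of the result. The theorems say nothing about a prescribed parameter value, and they do not assert that KKT points exist.

The proof uses the parametrization of Minty (1962) and the finite-dimensional reduction of Smale. Its new ingredients are Propositions 1 and 2. Second derivatives of convex functions on spaces with measure, a topic related to Proposition 1, were studied by Bogachev and Goldys (2005). The kernel comparison in Proposition 2 is an infinite-dimensional form of an idea used for contractions of $\mathbb R^n$ by Aishwarya et al. (2023).

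## 2. Preliminaries

In this section $Z$ is any separable Banach space, and $\gamma$ is a centered Gaussian measure on $Z$. We assume that $\gamma$ is *nondegenerate*: every nonzero $s\in Z^*$ has positive variance. Let $W$ be a random element with law $\gamma$. Facts (G1)–(G4) below can be found in Bogachev (1998).

**(G1)** Identify $s\in Z^*$ with $\mathbb E[\langle W,s\rangle W]\in Z$. Then $Z^*\subset H\subset Z$, where the Cameron-Martin space $H$ is a separable Hilbert space, dense in $Z$. Its scalar product $(\cdot,\cdot)$ and norm $|\cdot|$ satisfy
$$\langle h,s\rangle=(h,s),\qquad |s|^2=\mathbb E\langle W,s\rangle^2\qquad(h\in H,\ s\in Z^*).$$
On a closed ball of $Z^*$, the weak* topology coincides with the topology of $H$. Hence the ball is compact in $H$.

**(G2)** There is an orthonormal basis $e_1,e_2,\dots\in Z^*$ of $H$ that separates the points of $Z$. The coordinates $\langle z,e_j\rangle$ are independent standard normal variables and generate the Borel $\sigma$-algebra. The projections $P_Nz=\sum_{j\le N}\langle z,e_j\rangle e_j$ converge to $z$ almost everywhere and in $L^2(\gamma;Z)$. We identify $P_NZ$ with $\mathbb R^N$ and write $\gamma_N$ for its standard Gaussian measure.

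**(G3)** For $a\in H$, the law of $W+a$ has a density with respect to $\gamma$, whose $L^3(\gamma)$ norm equals $e^{|a|^2}$.

**(G4)** Let $R:Z\to H$ be bounded and continuous, with $|R(w+h)-R(w)|\le|h|$ for $h\in H$. Then $R$ has a Gâteaux derivative $D(w)$ along $H$ at almost every $w$. The function
$$\delta_N(w)=(P_Nw,R(w))-\sum_{j\le N}(D(w)e_j,e_j)$$
satisfies $\int\delta_N\,d\gamma=0$ and $\int\delta_N^2\,d\gamma\le\int(|R|^2+\|D\|_{HS}^2)\,d\gamma$. Here $\|\cdot\|_{HS}$ is the Hilbert-Schmidt norm.

**(G5)** Put $w_t=\sqrt{1-t^2}\,w+tW$ and $t_n=2^{-n}$. If $\varphi\in L^p(\gamma)$ with $p>1$, then $\mathbb E\varphi(w_{t_n})\to\varphi(w)$ for almost every $w$. This follows from the maximal theorem of Stein (1970, Chapter III), applied to the Ornstein-Uhlenbeck semigroup.

Let $B$ be the closed ball of radius $\rho$ centered at zero in $Z^*$. A set $T\subset Z\times B$ is *monotone* if $\langle v-v',s-s'\rangle\ge0$ for all $(v,s),(v',s')\in T$. We call a bounded linear operator $J:Z^*\to Z$ *positive* if $\langle Js,s'\rangle=\langle Js',s\rangle$ and $\langle Js,s\rangle\ge0$ for all $s,s'$. The following lemma is a version of a result of Debrunner and Flor (1964).

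**Lemma 1.** *Let $T$ be maximal among the monotone subsets of $Z\times B$, and let $J$ be positive. Then for every $w\in Z$ there is $s\in B$ with $(w-Js,s)\in T$.*

*Proof.* For $(v,s')\in T$, the set $\{s\in B:\langle w-Js-v,s-s'\rangle\ge0\}$ is weak* closed, because $s\mapsto\langle Js,s\rangle$ is weak* lower semicontinuous. By compactness and maximality, it suffices to show that finitely many of these sets have a common point.

Take finitely many $(v_i,s_i)\in T$. For $s\in\operatorname{conv}\{s_i\}$ and probability vectors $\alpha$, put
$$\psi(s,\alpha)=\sum_i\alpha_i\langle w-Js-v_i,s-s_i\rangle .$$
This function is concave in $s$ and affine in $\alpha$, and
$$\psi\Big(\sum_i\alpha_is_i,\alpha\Big)=\frac12\sum_{i,j}\alpha_i\alpha_j\langle v_i-v_j,s_i-s_j\rangle\ge0 .$$
The minimax theorem gives a point $s$ with $\psi(s,\alpha)\ge0$ for all $\alpha$. □

For the rest of the section, fix $\lambda\ge1$ and a mapping $R:Z\to B$ such that

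$$\langle w-w',R(w)-R(w')\rangle\ge\lambda|R(w)-R(w')|^2\qquad(w,w'\in Z). \tag{5}$$

Then $|R(w)-R(w')|^2\le2\rho\|w-w'\|$, and $|R(w+h)-R(w)|\le|h|$ for $h\in H$. Thus (G4) applies. Define the continuous mapping
$$\Psi:Z\to Z,\qquad \Psi(w)=w-2\lambda R(w).$$

**Proposition 1.** *There is a Borel set $Z_1$ of full measure such that, for $w\in Z_1$, the operator $D(w)$ is Hilbert-Schmidt and*
$$|R(w+h)-R(w)-D(w)h|=o(|h|)\qquad\text{as } h\to0\text{ in }H.$$

*Proof.* By (5), $(Dh,h)\ge|Dh|^2$. Hence the sums $d_N=\sum_{j\le N}(De_j,e_j)$ increase to a limit $d\ge\|D\|_{HS}^2$. By (G4) and (G2),
$$\int d\,d\gamma=\lim_N\int\langle P_Nw,R(w)\rangle\,d\gamma\le\rho\,\mathbb E\|W\|<\infty .$$
So the functions $\delta_N$ are bounded in $L^2(\gamma)$. The functions $\langle P_Nw,R(w)\rangle$ are also bounded there, and therefore $d\in L^2(\gamma)$.

The mapping $\Phi=(d,D)$ thus takes values in a separable Hilbert space and is square integrable. Apply (G5) to $\|\Phi-\Phi_0\|^{3/2}\in L^{4/3}(\gamma)$, with $\Phi_0$ in a countable dense set. For almost every $w$ we obtain
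$$\mathbb E\|\Phi(w_{t_n})-\Phi(w)\|^{3/2}\to0 .$$
By Fubini's theorem, for almost every $w$ all the points $w_{t_n}$ are almost surely points of Gâteaux differentiability. Fix a point $w$ with both properties, and a number $\beta>0$.

Below $t=t_n$, and $o(1)$ denotes quantities that tend to zero as $n\to\infty$, uniformly in $a\in H$ with $|a|\le\beta+1$. By (G3) and Hölder's inequality,
$$\mathbb E\|\Phi(w_t+ta)-\Phi(w)\|=o(1).$$
Put $m(a)=\mathbb E R(w_t+ta)$. Integration along a segment gives

$$m(a)-m(0)=t\int_0^1\mathbb E D(w_t+\tau ta)a\,d\tau=t\big(D(w)a+o(1)\big). \tag{6}$$

Apply (G4) to $W\mapsto R(w_t+ta)$ and let $N\to\infty$. This gives

$$\mathbb E\langle W,R(w_t+ta)\rangle=t\,\mathbb E\,d(w_t+ta)=t\big(d(w)+o(1)\big). \tag{7}$$

Now let $b,\theta\in H$ with $|b|\le\beta$ and $|\theta|=1$, and put $a=b+\theta$. Inequality (5) for the points $w_t+ta$ and $w+tb$ implies
$$\big\langle tW+t\theta-(1-\sqrt{1-t^2})\,w,\ R(w_t+ta)-R(w+tb)\big\rangle\ge0 .$$
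Take expectations and divide by $t$. Using (7), $\mathbb EW=0$ and $1-\sqrt{1-t^2}\le t^2$, we get
$$\big(\theta,R(w+tb)-m(a)\big)\le t\big(d(w)+2\rho\|w\|+o(1)\big).$$
Insert (6) and take the supremum over $\theta$:

$$|R(w+tb)-m(0)-tD(w)b|\le t\big(c_w+o(1)\big),\qquad c_w=d(w)+2\rho\|w\|+1 . \tag{8}$$

The constant $c_w$ does not depend on $\beta$. Comparing (8) with its special case $b=0$, we find
$$|R(w+tb)-R(w)-tD(w)b|\le t\big(2c_w+o(1)\big)\qquad(|b|\le\beta).$$
For small $h\ne0$, choose $n$ with $\beta t_n/2<|h|\le\beta t_n$ and take $b=h/t_n$. It follows that
$$\limsup_{h\to0}\frac{|R(w+h)-R(w)-D(w)h|}{|h|}\le\frac{4c_w}{\beta}.$$
Since $\beta$ is arbitrary, the proof is complete. □

Continuous images of Borel subsets of $Z$ are analytic, hence $\gamma$-measurable. We use this in the next two propositions.

**Proposition 2.** *If $E\subset Z$ is Borel and $\gamma(E)=0$, then $\gamma(\Psi(E))=0$.*

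*Proof.* Suppose not. The Jankov-von Neumann theorem (Kechris, 1995) gives a $\gamma$-measurable mapping $\Theta:\Psi(E)\to E$ with $\Psi(\Theta(z))=z$. By Egorov's theorem, there is a compact set $S\subset\Psi(E)$ with $\gamma(S)>0$ on which $P_Nz\to z$ uniformly. Let $\nu$ be the image of $\gamma|_S$ under $\Theta$. Then $\nu(E)>0$. We shall show that $\nu$ is absolutely continuous with respect to $\gamma$, which is a contradiction.

Write $\Theta(z)=z+u(z)$, where $u(z)=2\lambda R(\Theta(z))\in2\lambda B$. For $z,z'\in S$, let $\Delta$ denote the difference of the values at $z$ and $z'$. By (5),
$$2\langle\Delta z,\Delta u\rangle+|\Delta u|^2=4\lambda\big(\langle\Delta\Theta,\Delta R(\Theta)\rangle-\lambda|\Delta R(\Theta)|^2\big)\ge0 .$$
We have $P_Nz\to z$ in $Z$ uniformly on $S$, and $P_Nu\to u$ in $H$ uniformly on the compact set $2\lambda B$. Hence there are numbers $\varepsilon_N\downarrow0$ and $M\ge0$ such that, on $S$,

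$$|P_N\Delta\Theta|^2\ge|P_N\Delta z|^2-\varepsilon_N,\qquad |P_N\Theta(z)|^2\le|P_Nz|^2+M . \tag{9}$$

For $0<c<1$, consider the Mehler kernel on $\mathbb R^N$,
$$k_c(p,q)=(1-c^2)^{-N/2}\exp\Big(-\frac{c\,|p-q|^2}{2(1-c^2)}+\frac{c\,(|p|^2+|q|^2)}{2(1+c)}\Big).$$
The measure $k_c(p,q)\gamma_N(dq)$ is the normal law with mean $cp$ and covariance $(1-c^2)I$. Moreover,
$$\int k_{\sqrt c}(p,q)\,k_{\sqrt c}(p',q)\,\gamma_N(dq)=k_c(p,p').$$
Put $g_N(q)=\int k_{\sqrt c}(P_Nw,q)\,\nu(dw)$. By (9),

$$\begin{aligned}\int g_N^2\,d\gamma_N&=\int_S\int_S k_c\big(P_N\Theta(z),P_N\Theta(z')\big)\,d\gamma\,d\gamma\\
&\le e^{M/2+\varepsilon_N/(1-c^2)}\int_S\int_S k_c(P_Nz,P_Nz')\,d\gamma\,d\gamma\le e^{M/2+\varepsilon_N/(1-c^2)} .\end{aligned} \tag{10}$$

Let $\varphi$ be a bounded continuous function of finitely many coordinates. For all large $N$,
$$\int\mathbb E\,\varphi\big(\sqrt c\,w+\sqrt{1-c}\,W\big)\,\nu(dw)=\int\varphi\,g_N\,d\gamma_N .$$
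Apply the Cauchy-Schwarz inequality and (10). Let first $N\to\infty$ and then $c\to1$. We obtain
$$\int\varphi\,d\nu\le e^{M/4}\|\varphi\|_{L^2(\gamma)} .$$
By (G2), such functions $\varphi$ are dense in $L^2(\gamma+\nu)$. Approximating the indicator of $E$ gives $\nu(E)\le e^{M/4}\gamma(E)^{1/2}=0$. □

**Proposition 3.** *Let $\Sigma$ be the set of $w\in Z_1$ for which $I-2\lambda D(w)$ is not invertible on $H$. Then $\gamma(\Psi(\Sigma))=0$.*

*Proof.* Put $Q_N=I-P_N$. Since $D(w)$ is compact, $\Sigma$ is the union of the Borel sets
$$\Sigma_N=\{w\in\Sigma:\|2\lambda Q_ND(w)\|<1/4\}.$$
Fix $N$ and $z^0\in\ker P_N$, and let $S=\{w\in\Sigma_N:Q_N\Psi(w)=z^0\}$. By Fubini's theorem, it suffices to prove that $P_N\Psi(S)$ is Lebesgue null in $\mathbb R^N$.

By Proposition 1, for each $w\in S$ there is $r>0$ such that
$$|2\lambda Q_N(R(w+h)-R(w))|\le|h|/2\qquad(|h|\le r).$$
We have $S\subset z^0+H$, and $H$ is separable. Hence $S$ is a countable union of sets $S'$ on each of which one number $r$ works and the $H$-diameter is at most $r$.

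If $w$ and $w+h$ belong to $S'$, then

$$Q_Nh=2\lambda Q_N(R(w+h)-R(w)), \tag{11}$$

and so $|h|\le2|P_Nh|$. Therefore $\psi(P_Nw):=P_N\Psi(w)$ defines a Lipschitz mapping $\psi:P_NS'\to\mathbb R^N$.

Fix $w\in S'$ and put $D=D(w)$. The operator $\Lambda=I-2\lambda Q_ND$ is invertible. For $w+h\in S'$ and $\xi=P_Nh$, equality (11) gives $\Lambda h=\xi+o(|\xi|)$. Thus, relative to its domain, $\psi$ has at $P_Nw$ the derivative
$$\xi\mapsto P_N(I-2\lambda D)\Lambda^{-1}\xi .$$
This derivative is singular. Indeed, by the Fredholm alternative there is $k\ne0$ with $(I-2\lambda D)k=0$. Then $\xi=\Lambda k=P_Nk$ is nonzero and is mapped to zero.

Extend $\psi$ to a Lipschitz mapping on $\mathbb R^N$. By Rademacher's theorem and the Lebesgue density theorem, at almost every point of $P_NS'$ the extension is differentiable with this singular derivative. The area formula shows that $\psi(P_NS')$ is null. □

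## 3. Statement of the problem

We return to problem (1)–(2), with $Z=X_*\times Y$.

**Assumption 1.** *The parameter $(\zeta,\eta)$ has the law $\gamma=\gamma^1\otimes\gamma^2$, where $\gamma^1$ and $\gamma^2$ are nondegenerate centered Gaussian measures on $X_*$ and $Y$.*

Then $H=H^1\times H^2$, and
$$|x|^2=\int\langle\zeta,x\rangle^2\,d\gamma^1,\qquad |y|^2=\int\langle\eta,y\rangle^2\,d\gamma^2 .$$

**Assumption 2.** *There is a positive operator $A:X\to X_*$, possibly zero, with the following property. For every $\rho>0$ there is $\lambda\ge1$ such that*

$$L(x',y)-L(x,y)-\langle L_x(x,y),x'-x\rangle\ge\tfrac12\langle A(x'-x),x'-x\rangle-\tfrac\lambda2|x'-x|^2 \tag{12}$$

*for all $x,x'\in C$ and $y\in\bigcup_{k\in K}N_K(k)$ of norm at most $\rho$.*

Assumption 2 allows nonconvex problems and does not involve $\gamma^2$. It holds for every $\gamma^1$, with $A=0$, if the functions $L(\cdot,y)$ in question are convex.

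It also holds in the following situation. Let $X$ be a Hilbert space, and suppose that $L_{xx}\ge-c_\rho\mathcal T$ on bounded sets, where $\mathcal T$ is an injective nonnegative operator of trace class. Then one can take the Gaussian measure $\gamma^1$ with covariance $\mathcal T$.

We extend $A$ to $Z^*$ by $A(x,y)=(Ax,0)$. For any positive operator $A:Z^*\to Z$, define
$$\|s\|_A^2=\langle As,s\rangle+|s|^2,\qquad \|z\|_A^*=\sup\{\langle z,s\rangle:\ s\in Z^*,\ \|s\|_A\le1\}.$$
Note that $\|z\|_A^*\le|z|$ for $z\in H$. If $X$ is a Hilbert space and $Ax=ax$ with $a>0$, then $\|s\|_A$ is equivalent to $\|x\|+|y|$, and $\|z\|_A^*\le c(\|\zeta\|+|\eta|)$.

**Lemma 2.** *Under Assumption 2, let $z\in F(s)$ and $z'\in F(s')$, where the components of $s$ and $s'$ have norm at most $\rho$. Then*

$$\langle z-z',s-s'\rangle\ge\langle A(s-s'),s-s'\rangle-\lambda|s-s'|^2 . \tag{13}$$

*Proof.* Normal cone mappings are monotone. Hence (3) and (4) give
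$$\langle z-z',s-s'\rangle\ge\langle L_x(x,y)-L_x(x',y'),x-x'\rangle-\langle G(x)-G(x'),y-y'\rangle .$$
The right-hand side is the sum of the left-hand side of (12) and the same expression with $(x,y)$ and $(x',y')$ interchanged. It remains to use $|x-x'|\le|s-s'|$. □

## 4. Strong metric subregularity

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then $\gamma$-almost every $\hat z=(\hat\zeta,\hat\eta)$ has the following properties.*

*(a) Every bounded subset of $X\times Y^*$ contains finitely many solutions of the KKT system for $\hat z$. Each point $\hat x$ has at most one multiplier.*

*(b) At every solution $\hat s$, the mapping $F$ is SMSr for $\hat z$ in the norms $\|\cdot\|_A$ and $\|\cdot\|_A^*$. More precisely, for every $\rho>\|\hat s\|$ there are $\delta,\kappa>0$ such that*

$$\|s-\hat s\|_A\le\kappa\|z-\hat z\|_A^*,\qquad |s-\hat s|\le\kappa\|z-\hat z\|^{1/2} \tag{14}$$

*whenever $z\in F(s)$, $\|s\|\le\rho$ and $|s-\hat s|\le\delta$.*

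Only inequality (13) matters in the proof, so we state the result in a more general form.

**Theorem 2.** *Let $\gamma$ be a nondegenerate centered Gaussian measure on a separable Banach space $Z$, and let $B$ be a closed ball centered at zero in $Z^*$. Let $\Gamma\subset Z\times B$. Suppose that (13) holds for all $(z,s),(z',s')\in\Gamma$, with some $\lambda\ge1$ and some positive operator $A$. Then, for $\gamma$-almost every $\hat z$, the set $\{\hat s:(\hat z,\hat s)\in\Gamma\}$ is finite. For each of its points $\hat s$ there are $\delta,\kappa>0$ such that (14) holds for all $(z,s)\in\Gamma$ with $|s-\hat s|\le\delta$. Moreover, there is a Hilbert-Schmidt operator $\mathcal S$ on $H$ such that these pairs satisfy*

$$s-\hat s=\mathcal S(z-\hat z)+o(|z-\hat z|)\qquad\text{as } z-\hat z\to0\text{ in }H. \tag{15}$$

**Remark 1.** Theorem 2 assumes neither closedness nor variational structure of $\Gamma$. It applies to variational inequalities as well as to saddle points and minimizers. It also gives a result in which only the cost is perturbed. For a fixed $\eta$, Lemma 2 shows that the pairs $(\zeta,x)$ satisfying (3)–(4), with $x$ and $y$ bounded, obey (13) in $X_*\times X$.

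*Proof of Theorem 2.* The set $\{(z-As+\lambda s,s):(z,s)\in\Gamma\}$ is monotone. By Zorn's lemma it lies in a maximal monotone subset $T$ of $Z\times B$. We may replace $\Gamma$ by the larger set $\{(v+As-\lambda s,s):(v,s)\in T\}$, which still satisfies (13).

Apply Lemma 1 with $Js=As+\lambda s$. For every $w\in Z$ there is $(z,s)\in\Gamma$ with $w=z+2\lambda s$. By (13), any two such triples satisfy

$$\langle w-w',s-s'\rangle\ge\langle A(s-s'),s-s'\rangle+\lambda|s-s'|^2\ge\|s-s'\|_A^2 . \tag{16}$$

Thus $s=R(w)$ is uniquely determined, $R$ satisfies (5), and
$$\Gamma=\{(\Psi(w),R(w)):w\in Z\}.$$
By Propositions 1–3, the set $\Psi(Z\setminus Z_1)\cup\Psi(\Sigma)$ is null. Let $\hat z$ lie outside it, and let $(\hat z,\hat s)\in\Gamma$. Then $\hat w=\hat z+2\lambda\hat s$ belongs to $Z_1\setminus\Sigma$. Put $D=D(\hat w)$.

For $(z,s)\in\Gamma$, set $\Delta z=z-\hat z$, $\Delta s=s-\hat s$, and
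$$r=s-R(\hat w+2\lambda\Delta s).$$
Since $s=R(\hat w+2\lambda\Delta s+\Delta z)$, inequality (16) gives $\|r\|_A^2\le\langle\Delta z,r\rangle$. Therefore

$$\|r\|_A\le\|\Delta z\|_A^*,\qquad |r|^2\le2\rho\|\Delta z\|, \tag{17}$$

where $\rho$ is the radius of $B$. On the other hand, Proposition 1 gives
$$\Delta s-r=R(\hat w+2\lambda\Delta s)-R(\hat w)=2\lambda D\Delta s+o(|\Delta s|).$$
The operator $I-2\lambda D$ is invertible. Hence there are $c,\delta>0$ such that $|\Delta s|\le c|r|$ whenever $|\Delta s|\le\delta$. Inequality (16) also gives $\|\Delta s-r\|_A\le2\lambda|\Delta s|$. Together with (17), these estimates prove (14).

If $\Delta z\in H$, then $|\Delta s|\le\kappa|\Delta z|$ and
$$\Delta s=D(\Delta z+2\lambda\Delta s)+o(|\Delta z|).$$
This is (15), with $\mathcal S=(I-2\lambda D)^{-1}D$.

Finally, the solutions for $\hat z$ form the set $\{s\in B:s=R(\hat z+2\lambda s)\}$. This set is compact in $H$, and by (14) all its points are isolated. Hence it is finite. □

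*Proof of Theorem 1.* By Lemma 2, Theorem 2 applies to $\{(z,s):z\in F(s),\ \|s\|\le\rho\}$ for each $\rho=1,2,\dots$. The union of the corresponding exceptional sets is null. This proves (b) and the finiteness in (a). The multipliers of a given $\hat x$ form a convex set with finitely many points in each ball, so there is at most one. □

## 5. Consequences and examples

We first consider the original norms, which are those used by Osmolovskii and Veliov (2021a).

**Theorem 3.** *Let $X$ be a separable Hilbert space, let $C=X$, and let $f$ and $G$ be twice continuously Fréchet differentiable. Let Assumption 1 hold. Then, for almost every $\hat z$, the mapping $F$ is SMSr in the original norms of $Z^*$ and $Z$ at every KKT point $(\hat x,\hat y)$ such that*

*(i) $G'(\hat x)X$ has finite codimension in $Y$;*

*(ii) $L_{xx}(\hat x,\hat y)$ is coercive on some closed subspace of finite codimension.*

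*Proof.* If (i) holds at some point, then $Y$ is isomorphic to a separable Hilbert space. So we may assume that $Z^*$ is separable.

At a pair satisfying (ii), we have $L_{xx}[h,h]\ge3a\|h\|^2-c\|Ph\|^2$, with $a>0$ and a projector $P$ of finite rank. By (G1), a bounded sequence with $|h_n|\to0$ tends weakly to zero. Hence $c\|Ph\|^2\le a\|h\|^2+\lambda|h|^2$ for some $\lambda\ge1$. By continuity, (12) holds with $Ax=ax$ on a product of open balls around the pair.

Countably many such products cover all pairs satisfying (ii). Apply Lemma 2 and Theorem 2 on each of them. For almost every $\hat z$ and every KKT point satisfying (ii), we obtain

$$\|x-\hat x\|+|y-\hat y|\le c\big(\|\zeta-\hat\zeta\|+|\eta-\hat\eta|\big) \tag{18}$$

for $(x,y)$ near $(\hat x,\hat y)$ and $(\zeta,\eta)\in F(x,y)$ with $\eta-\hat\eta\in H^2$.

Since $H^2$ is dense in $Y$, condition (i) gives a finite-dimensional subspace $Y_0\subset H^2$ with $G'(\hat x)X+Y_0=Y$. Let now $z\in F(s)$ be arbitrary, with $(z,s)$ near $(\hat z,\hat s)$, and put $\varepsilon=\|z-\hat z\|$. Apply the Lyusternik-Graves theorem (Dontchev and Rockafellar, 2014) to the mapping $(x,e)\mapsto G(x)+e$ on $X\times Y_0$. It gives $x'$ and $e\in Y_0$ with
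$$G(x')+\hat\eta+e=G(x)+\eta,\qquad \|x'-x\|+|e|\le c\varepsilon .$$
Then $(L_x(x',y),\hat\eta+e)\in F(x',y)$, and $\|L_x(x',y)-\hat\zeta\|\le c\varepsilon$. Applying (18) to $(x',y)$, we get $\|x-\hat x\|+|y-\hat y|\le c\varepsilon$.

Furthermore,
$$G'(\hat x)^*(y-\hat y)=\zeta-\hat\zeta+L_x(\hat x,y)-L_x(x,y),$$
and the right-hand side has norm at most $c\varepsilon$. The restriction of $y-\hat y$ to $Y_0$ has norm at most $c|y-\hat y|$. Since $G'(\hat x)X+Y_0=Y$, the open mapping theorem yields $\|y-\hat y\|\le c\varepsilon$. □

Theorem 1 gives uniqueness of multipliers, which is the counterpart of the strict Mangasarian-Fromovitz condition. The next theorem gives the counterpart of the second-order sufficient condition.

**Theorem 4.** *Let $X$ be separable, let $\gamma^1$ be as in Assumption 1, and fix $\eta$. For $\gamma^1$-almost every $\zeta$ and every local minimizer $\hat x$ of (1)–(2), there is $c>0$ such that*
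$$f(x)-f(\hat x)-\langle\zeta,x-\hat x\rangle\ge c|x-\hat x|^2$$
*for all feasible $x$ near $\hat x$. If Assumption 2 holds and $\hat x$ has a multiplier, then $|x-\hat x|$ can be replaced by $\|(x-\hat x,0)\|_A$.*

*Proof.* Choose a countable base of balls in $X$. Each local minimizer is a global minimizer over the set $\Omega$ of feasible points in one of these balls, and is interior to that ball. It therefore suffices to treat global minimizers over one nonempty bounded set $\Omega$ on which $f$ is bounded below.

The function $\sigma(\zeta)=\sup_{x\in\Omega}(\langle\zeta,x\rangle-f(x))$ is convex and Lipschitz on $X_*$. Apply Theorem 2 to the graph of $\partial\sigma$, with $A=0$. For almost every $\zeta$, the convex set $\partial\sigma(\zeta)$ is finite, so it is a single point $\hat x$. Every minimizer over $\Omega$ belongs to $\partial\sigma(\zeta)$ and thus equals $\hat x$.

The mapping $\partial\sigma$ is norm-to-weak* upper semicontinuous. By (G1) and (14), for small $h\in H^1$ every $x'\in\partial\sigma(\zeta+h)$ satisfies $|x'-\hat x|\le\kappa|h|$. Hence
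$$\sigma(\zeta+h)\le\sigma(\zeta)+(h,\hat x)+\kappa|h|^2 .$$
For $x\in\Omega$, it follows that
$$f(x)-\langle\zeta,x\rangle\ge(h,x)-\sigma(\zeta+h)\ge-\sigma(\zeta)+(h,x-\hat x)-\kappa|h|^2 .$$
Taking $h=\tau(x-\hat x)$ with a small fixed $\tau>0$ proves the first claim.

If $\hat x$ has a multiplier, then (3), (4) and (12) give, for feasible $x$ near $\hat x$,
$$f(x)-f(\hat x)-\langle\zeta,x-\hat x\rangle\ge\tfrac12\langle A(x-\hat x),x-\hat x\rangle-\tfrac\lambda2|x-\hat x|^2 .$$
A suitable convex combination of the two estimates proves the second claim. □

**Example 1 (control and state constraints).** Consider the problem
$$\min\ \varphi(x(1))+\int_0^1\Big(\varphi_0(t,x)+\frac\nu2\|u\|^2-\zeta(t)\cdot u\Big)dt,$$
$$\dot x=b_0(t,x)+b(t,x)u,\quad x(0)=x^0,\qquad u(t)\in U,\qquad g(t,x(t))+\eta(t)\le0 .$$
Here $U\subset\mathbb R^m$ is convex and compact, the functions $\varphi,\varphi_0,b_0,b,g$ are of class $C^2$, and $b_0,b$ grow at most linearly in $x$. The decision variable is $u\in X=X_*=L^2$. We take $Y=C([0,1];\mathbb R^k)$, so the multiplier $y$ is a nonnegative vector measure. The measure $\gamma^2$ may be any nondegenerate centered Gaussian measure on $Y$.

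Let $h$ be the direction of a segment in the set of $U$-valued controls, and let $\xi$ be the corresponding solution of the linearized state equation. The second derivative of $L$ along the segment is

$$\nu\|h\|_2^2+\int_0^1\big(\mathcal H_{xx}[\xi,\xi]+2p\cdot b_x[\xi]h\big)\,dt+\varphi''[\xi(1),\xi(1)]+\int g_{xx}[\xi,\xi]\,dy . \tag{19}$$

Here $\mathcal H=\varphi_0+p\cdot(b_0+bu)$. The adjoint function $p$ is uniformly bounded when $y$ is bounded. Assumption 2 holds in each of the following cases.

*Case 1: $\nu>0$, and $\gamma^1$ is any nondegenerate centered Gaussian measure on $L^2$.* For each $\varepsilon>0$ we have $\|\xi\|_\infty\le\varepsilon\|h\|_2+c_\varepsilon|h|$, uniformly in $u$. Otherwise there would be controls $u_n$ and directions $h_n$ with $\|h_n\|_2=1$, $|h_n|\to0$ and $\|\xi_n\|_\infty\ge\varepsilon$. Then $h_n\to0$ weakly, and a subsequence of the states $x_n$ converges uniformly. Along it, $\int_0^tb(\tau,x_n)h_n\,d\tau\to0$ uniformly in $t$. Gronwall's inequality gives $\xi_n\to0$, a contradiction.

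Hence (19) is at least $\frac\nu2\|h\|_2^2-\lambda|h|^2$, and Theorem 1 gives
$$\|u-\hat u\|_2+|y-\hat y|\le\kappa\big(\|\zeta-\hat\zeta\|_2+|\eta-\hat\eta|\big).$$

*Case 2: $\nu=0$, $b$ does not depend on $x$, the components of $g$ are convex in $x$, and $t\mapsto\zeta(1-t)$ is a Brownian motion with standard normal initial value.* Put $v(t)=\int_0^th\,d\tau$. Then $|h|^2=\|v(1)\|^2+\|v\|_2^2$, and $H^1=W^{1,2}$. Gronwall's inequality for $\xi-bv$ gives $\|\xi\|_2+\|\xi(1)\|\le c|h|$. In (19), the term with $b_x$ vanishes and the last term is nonnegative. Hence (19) is at least $-\lambda|h|^2$, and Theorem 1 applies with $A=0$.

In both cases the conclusion holds at all KKT points for almost every $(\hat\zeta,\hat\eta)$. Nothing is assumed about the order of the state constraints, independence of the active constraints, the contact set, or singular arcs.

**Example 2 (the role of the norms).** Let $\ell_j\ge1$ be any unbounded sequence. Choose $a_j>0$ such that $\sum a_j<\infty$, $a_j\ell_j\le1$ for all $j$, and $a_j\ell_j=1$ for infinitely many $j$. Let $Z=\{z:\sum a_j|z_j|<\infty\}$, and let $\gamma$ be the standard Gaussian product measure. Then $H=\ell^2$, and the unit ball of $Z^*$ is $B=\prod_j[-a_j,a_j]$.

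The mapping $F(s)=N_B(s)-(\ell_js_j)_j$ satisfies (13) with $A=0$ and with $\lambda|s-s'|^2$ replaced by $\sum\ell_j(s_j-s_j')^2$. The inclusion $z\in F(s)$ splits into solvable scalar inclusions. If $a_j\ell_j=1$ and $|z_j|<1$, then both $s_j=a_j$ and $s_j=-a_j$ are solutions. Almost surely this happens for infinitely many $j$, so no solution is isolated in $H$. Thus, in general, the norm $|\cdot|$ in (13) cannot be replaced by a stronger weighted norm.

The same is true of the first estimate in (14). For the monotone mapping $F=N_B$, changing the sign of $\hat z_j$ changes $\hat s_j$ by $2a_j$. In the norm $(\sum\ell_js_j^2)^{1/2}$ and its dual, the ratio of the two changes is $\ell_ja_j/|\hat z_j|$. This ratio is almost surely unbounded.

**Example 3 (subregularity cannot be replaced by regularity).** Let $Z=\mathbb R$, and let $F^{-1}$ be a bounded nondecreasing function with a dense set of jumps, with the jumps filled in. Theorem 2 applies. However, $F^{-1}$ has no single-valued Lipschitz localization around any point of its graph, so $F$ is nowhere strongly metrically regular.
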